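# Graph Clustering: two-sided model free guarantees for block-models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan and Meilă proved that two clusterings of an arbitrary graph are close if both fit a block-model well, provided an eigengap is large relative to the number of clusters $K$ and to their imbalance. We give a computable guarantee that needs no eigengap, no bound on $K$ and no balance, and we prove a converse for the observed graph itself. For the Stochastic Block Model the two sides match up to absolute constants. As a consequence, the eigengap can be replaced by the smallest error attainable with $K-1$ clusters, which is never smaller and can be arbitrarily larger. For the Preference Frame Model the same certificate applies, with an explicit spectral factor in the converse.

## 1 Introduction: from a sufficient condition to a characterization

A model free guarantee says that every clustering which fits an observed graph well is close to a given clustering $\mathcal C$. Wan and Meilă [15, Theorems 4 and 9] proved such guarantees for the *Preference Frame Model (PFM)* and the *Stochastic Block Model (SBM)*. Suppose $\mathcal C$ and $\mathcal C'$ both fit with spectral norm error at most $\varepsilon$. Let $g$ be the eigengap and $p_{1:K}$ the cluster proportions of $\mathcal C$. Their result is

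$$\frac{4K'\varepsilon^2}{g^2}\le \frac{p_{\min}}{p_{\max}}\quad\Longrightarrow\quad \operatorname{dist}(\mathcal C,\mathcal C')\le \frac{4K'p_{\max}\,\varepsilon^2}{g^2},\tag{1}$$

where $K'=K-1$ for the PFM and $K'=K$ for the SBM. When the hypothesis fails, nothing is learned about $\mathcal C$. They ask for tighter SBM bounds, and for *negative guarantees*, which prove that a clustering is not unique.

This paper answers both questions.

- **A two-sided certificate (Theorem 2).** Semidefinite programs bound how far a well-fitting clustering can be from $\mathcal C$, overall and cluster by cluster. A constant fraction of each bound is attained by a clustering of the same graph. For the SBM, that clustering has error at most $7\varepsilon$.
- **A replacement for the eigengap (Theorem 6).** For the SBM, let $\varepsilon_{K-1}\ge g$ be the smallest error attainable with $K-1$ clusters. With no further hypothesis,
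$$\operatorname{dist}(\mathcal C,\mathcal C')\le 64\,\varepsilon^2/\varepsilon_{K-1}^2 .$$
Uniqueness fails once $\varepsilon\ge\frac2{\sqrt3}\varepsilon_{K-1}$.
- **Sharp constants.** A closed form bound implies (1) and has the best leading constant for every $K$ (Proposition 7). For the SBM, the certificate is asymptotically exact when the noise is small (Theorem 8).

## 2 Background: graphs, clusterings and goodness of fit

**Graphs and weights.** The graph has $n$ nodes and a symmetric non-negative adjacency matrix $\hat A$. Edge weights and loops are allowed. For the PFM the degrees $\hat d_i$ are positive, and $\hat L=\hat D^{-1/2}\hat A\hat D^{-1/2}$ with $\hat D=\operatorname{diag}(\hat d_i)$. Throughout, $2\le K<n$, $\varepsilon>0$, and $\|\cdot\|$ is the Euclidean or spectral norm.

Node $i$ has weight $w_i=1$ for the SBM and $w_i=\hat d_i$ for the PFM. Put $W=\operatorname{diag}(w_i)$ and $\operatorname{vol}S=\sum_{i\in S}w_i$.

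Let $\hat\lambda_{1:n}$ be the eigenvalues of $\hat A$ (SBM) or $\hat L$ (PFM), by decreasing magnitude. The diagonal matrix $\hat\Lambda$ holds the first $K$, and $\hat Y$ holds corresponding orthonormal eigenvectors. The others form $\hat\Lambda_{low}$ and $\hat Y_{low}$. Ties are broken arbitrarily. The *eigengap* is $g=|\hat\lambda_K|$ for the SBM and $g=|\hat\lambda_K|-|\hat\lambda_{K+1}|$ for the PFM. It may be zero.

**Clusterings.** The reference clustering $\mathcal C$ has non-empty clusters $C_1,\dots,C_K$ and indicator matrix $Z\in\{0,1\}^{n\times K}$. Node $i$ lies in cluster $c(i)$. Write $n_k=|C_k|$, $v_k=\operatorname{vol}C_k$, $v=\sum_kv_k$ and $p_k=v_k/v$. Let
$$Y_Z=W^{1/2}Z\operatorname{diag}(v_k)^{-1/2},\qquad P=Y_ZY_Z^T,\qquad P^\perp=I-P .$$
Primed symbols refer to a second clustering $\mathcal C'$.

**Goodness of fit.** We keep the estimators and error measures of [15].

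*SBM:* $\operatorname{fit}(\mathcal C)=\|\hat A-P\hat AP\|$. This is defined for any number of clusters. Unlike [15], we allow the fitted block matrix to be singular.

*PFM:* take a singular value decomposition $Y_Z^T\hat Y=U\Sigma V^T$ and put $Y=Y_ZUV^T$. Then $\operatorname{fit}(\mathcal C)=\|\hat L-L\|$, where $L=Y\hat\Lambda Y^T+P^\perp\hat LP^\perp$.

**Distances.** With $\pi$ ranging over permutations of the $K$ labels, define
$$\operatorname{dist}(\mathcal C,\mathcal C')=\min_\pi\frac1{2v}\sum_k\operatorname{vol}(C_k\triangle C'_{\pi(k)}),\qquad \operatorname{dist}_\infty(\mathcal C,\mathcal C')=\min_\pi\max_k\frac{\operatorname{vol}(C_k\triangle C'_{\pi(k)})}{v_k}.$$
The first is the misclassification error in (1), degree-weighted for the PFM. The second controls every cluster, however small, and $\operatorname{dist}\le\frac12\operatorname{dist}_\infty$.

The *stability radius* is
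$$\operatorname{rad}(\varepsilon)=\max\{\operatorname{dist}(\mathcal C,\mathcal C'):\ \mathcal C'\text{ has }K\text{ clusters},\ \operatorname{fit}(\mathcal C')\le\varepsilon\}.$$
Define $\operatorname{rad}_\infty$ likewise from $\operatorname{dist}_\infty$. No valid guarantee, computable or not, can be smaller than these radii.

## 3 Main theorem: a certificate and its converse for PFM, SBM

### 3.1 Constructing the certificate

Both measures of fit reduce to the scatter of an embedding. Let $\hat H=\hat A$ for the SBM and $\hat H=\hat Y\hat\Lambda$ for the PFM. Put
$$\operatorname{res}(\mathcal C')=\|P'^\perp\hat H\|,\qquad \bar\varepsilon=\begin{cases}\varepsilon&\text{(SBM)},\\ \varepsilon+|\hat\lambda_{K+1}|\min\{1,\varepsilon/g\}&\text{(PFM)},\end{cases}$$
where the minimum is $1$ if $g=0$.

**Proposition 1.** *Let $\mathcal C'$ have $K$ clusters (PFM) or any number of clusters (SBM).*

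1. *If $\operatorname{fit}(\mathcal C')\le\varepsilon$, then $\operatorname{res}(\mathcal C')\le\bar\varepsilon$ and $g\|P'^\perp\hat Y\|\le\varepsilon$.*
2. *$\operatorname{fit}(\mathcal C')\le\kappa\operatorname{res}(\mathcal C')$, with $\kappa=2/\sqrt3$ for the SBM and $\kappa=\sqrt{32/3}$ for the PFM.*

Proofs not given in the text are in Section 8.

The certificate measures how much volume can be moved between clusters, fractionally, within a spectral norm budget. A *move* $(i,l)$ sends node $i$ to a cluster $l\ne c(i)$. It *touches* the clusters $c(i)$ and $l$.

> **Certificate Algorithm**
>
> **Input** A graph, a clustering $\mathcal C$, and a tolerance $\varepsilon\ge\operatorname{fit}(\mathcal C)$.
>
> **Output** $\delta$, $\delta_{1:K}$ and $\delta_*=\max_k\delta_k$.
>
> 1. Compute the centers $\mu_k=v_k^{-1}\sum_{i\in C_k}\sqrt{w_i}\,\hat H_{i:}^T$ and the budget $\eta=\bar\varepsilon+\operatorname{res}(\mathcal C)$.
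> 2. For each move put $a_{il}=\sqrt{w_i}\,(\mu_{c(i)}-\mu_l)$.
> 3. Call $x=(x_{il})\ge0$ *feasible* if
> $$\sum_{i,l}x_{il}\,a_{il}a_{il}^T\preceq\eta^2I,\qquad \sum_lx_{il}\le1\ \text{ for all }i,\qquad x_{il}=0\ \text{ if }\|a_{il}\|^2>2\eta^2.\tag{2}$$
> 4. Let $|x|=\sum_{i,l}w_ix_{il}$, and let $|x|_k$ be the same sum over the moves touching $k$. Maximizing over feasible $x$, return
> $$\delta=\max|x|/v,\qquad \delta_k=\max|x|_k/v_k .$$

These are $K+1$ semidefinite programs with at most $n(K-1)$ variables, so they can be solved to any prescribed accuracy in polynomial time. The $a_{il}$ span at most $K-1$ dimensions, which bounds the size of the matrix constraint. By Proposition 1, $\eta\le2\bar\varepsilon$.

### 3.2 Main result for PFM and SBM

The following assumption is used only in the converse.

**Assumption 1.** *Every node satisfies $w_i\le v_{c(i)}/2$. For the SBM, this says that $\mathcal C$ has no singleton cluster.*

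**Theorem 2 (Main Result).** *Let $\mathcal C$ be a $K$-clustering of any graph, with $\operatorname{fit}(\mathcal C)\le\varepsilon$. Put $\varepsilon^+=7\varepsilon$ for the SBM and $\varepsilon^+=20\bar\varepsilon$ for the PFM.*

1. *(Positive guarantee.) If $\delta_*<1/2$, every $K$-clustering $\mathcal C'$ with $\operatorname{fit}(\mathcal C')\le\varepsilon$ can be labeled so that*
$$\operatorname{dist}(\mathcal C,\mathcal C')\le\frac{\delta}{1-\delta_*},\qquad \frac{\operatorname{vol}(C_k\triangle C'_k)}{v_k}\le\frac{\delta_k}{1-\delta_*}\quad\text{for all }k.$$
2. *(Negative guarantee.) Under Assumption 1, for any value of $\delta_*$,*
$$\operatorname{rad}(\varepsilon^+)\ge\delta/9 .$$
*Moreover, for each $k$ some $K$-clustering $\mathcal C'$ with $\operatorname{fit}(\mathcal C')\le\varepsilon^+$ satisfies*
$$\min_j\frac{\operatorname{vol}(C_k\triangle C'_j)}{v_k}\ge\min\Big\{\frac{\delta_k}9,\frac12\Big\}.$$

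For the PFM, $\varepsilon^+\le40\varepsilon$ whenever $|\hat\lambda_{K+1}|\le|\hat\lambda_K|/2$ or $|\hat\lambda_{K+1}|\le\varepsilon$. The second case allows $g=0$.

The proof passes from clusterings to feasible points and back. The matrix $P\hat H$ has rows $\sqrt{w_i}\,\mu_{c(i)}^T$. Put $\sigma(\mathcal C')=\|P'^\perp P\hat H\|$. By the triangle inequality,
$$|\sigma(\mathcal C')-\operatorname{res}(\mathcal C')|\le\operatorname{res}(\mathcal C).\tag{3}$$
We record how $\mathcal C'$ mixes the clusters of $\mathcal C$ through
$$m_{kj}=\operatorname{vol}(C_k\cap C'_j),\quad m_j=\operatorname{vol}C'_j,\quad q_{kl}=\sum_j\frac{m_{kj}m_{lj}}{m_j},\quad q_k=\sum_{l\ne k}q_{kl}.$$

First, a good clustering yields a feasible point. This step needs no matching of labels, which is why no separation assumption enters.

**Proposition 3.** *If $\sigma(\mathcal C')\le\eta$, some feasible $x$ has $|x|_k=q_k$ for all $k$. Hence $q_k\le\delta_kv_k$ and $\sum_kq_k\le2\delta v$.*

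Second, small values of $q_k$ force a matching.

**Proposition 4.** *Let $\mathcal C'$ have at most $K$ clusters, and suppose $q_k\le tv_k$ for all $k$, with $t<1/2$. Then $\mathcal C'$ has exactly $K$ clusters, and they can be labeled so that $\operatorname{vol}(C_k\triangle C'_k)\le q_k/(1-t)$ for all $k$.*

Third, feasible points can be rounded with no loss depending on $K$ or $n$.

**Proposition 5.** *Let Assumption 1 hold and let $x$ be feasible. There is a set of moves in the support of $x$, on distinct nodes, whose execution gives a $K$-clustering $\mathcal C'$ such that:*

1. *the moved volume is at least $|x|/9$;*
2. *$\operatorname{vol}(C_k\cap C'_k)\ge v_k/2$ for all $k$;*
3. *$\sigma(\mathcal C')\le(1+\sqrt2)\eta$.*

**Proof of Theorem 2.** For part 1, Proposition 1 and (3) give $\sigma(\mathcal C')\le\eta$. Apply Proposition 3, then Proposition 4 with $t=\delta_*$.

For part 2, any clustering from Proposition 5 has
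$$\operatorname{fit}(\mathcal C')\le\kappa\big((1+\sqrt2)\eta+\operatorname{res}(\mathcal C)\big)\le\kappa(3+2\sqrt2)\bar\varepsilon\le\varepsilon^+.$$
Since $m_{kk}\ge v_k/2\ge m_{kj}$ for $j\ne k$, the identity is an optimal matching. So $\operatorname{dist}(\mathcal C,\mathcal C')$ is the moved volume divided by $v$. Rounding a maximizer of $|x|$ proves the first claim.

For the second, take a maximizer of $|x|_k$, set to zero the moves not touching $k$, and round it. Then $\operatorname{vol}(C_k\triangle C'_k)$ is the moved volume, which is at least $\delta_kv_k/9$. For $j\ne k$ we have $\operatorname{vol}(C_k\triangle C'_j)\ge m_{kk}\ge v_k/2$. □

### 3.3 Main result for SBM: what replaces the eigengap

Let $\varepsilon_{K-1}$ be the smallest SBM error of a clustering with $K-1$ clusters. The fitted matrix of such a clustering has rank at most $K-1$, so $\varepsilon_{K-1}\ge|\hat\lambda_K|=g$. Section 6 shows that the ratio is unbounded.

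**Theorem 6 (SBM).** *Let $\operatorname{fit}(\mathcal C)\le\varepsilon$ and $n_{\max}=\max_kn_k$.*

1. *If $\varepsilon\le\varepsilon_{K-1}/8$, then*
$$\delta_*\le27\frac{\varepsilon^2}{\varepsilon_{K-1}^2}<\frac12,\qquad \operatorname{rad}_\infty(\varepsilon)\le47\frac{\varepsilon^2}{\varepsilon_{K-1}^2},\qquad \operatorname{rad}(\varepsilon)\le24\frac{\varepsilon^2}{\varepsilon_{K-1}^2}.$$
*In all cases, $\varepsilon_{K-1}^2\operatorname{rad}(\varepsilon)\le64\varepsilon^2$.*
2. *$\operatorname{rad}\big(\tfrac2{\sqrt3}\varepsilon_{K-1}\big)\ge\lfloor n_{\max}/2\rfloor/n$.*
3. *If $\delta_*\ge1/2$, then $\varepsilon_{K-1}\le8\varepsilon$ and $\operatorname{rad}(8\varepsilon)\ge\lfloor n_{\max}/2\rfloor/n$.*

Thus, up to absolute constants, every cluster of $\mathcal C$ is stable exactly when $K-1$ clusters cannot fit the graph. One never has to compute $\varepsilon_{K-1}$, because the certificate already achieves the bounds in part 1.

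## 4 The results in perspective

### 4.1 Cluster validation is complete

Under Assumption 1, Theorem 2 gives, for every graph,
$$\min\{1,\operatorname{rad}_\infty(\varepsilon)\}\le2\delta_*,\qquad \operatorname{rad}_\infty(\varepsilon^+)\ge\min\{\delta_*/9,\,1/2\}.$$
So the test $\delta_*<1/2$ accepts every clustering with $\operatorname{rad}_\infty(\varepsilon^+)<1/18$. Whenever it accepts,
$$\operatorname{rad}(\varepsilon)\le2\delta\le18\operatorname{rad}(\varepsilon^+).$$

### 4.2 Comparison with the eigengap bound

**Proposition 7.** *Let $\operatorname{fit}(\mathcal C)\le\varepsilon<g$, for either model.*

1. *$\delta_k\le4(1-p_k)\varepsilon^2/(g^2-\varepsilon^2)$. In particular, $\delta_*<1/2$ whenever $\varepsilon\le g/3$.*
2. *If $t=4(1-p_{\min})\varepsilon^2/g^2<1/2$, then*
$$\operatorname{rad}(\varepsilon)\le\frac{2\,(1-\sum_kp_k^2)}{1-t}\cdot\frac{\varepsilon^2}{g^2}.\tag{4}$$
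3. *Under the hypothesis of (1), $\operatorname{rad}(\varepsilon)\le2\varepsilon^2/g^2\le4K'p_{\max}\varepsilon^2/g^2$.*

Hence both main theorems of [15] follow, and their condition $\varepsilon\le\frac g2\sqrt{p_{\min}/(K'p_{\max})}$ can be replaced by $\varepsilon\le g/3$.

### 4.3 The certificate is asymptotically exact

**Theorem 8 (SBM).** *Let $\beta=\max_{k,l}\|\mu_k-\mu_l\|$. Along any sequence of graphs, clusterings and tolerances with $\operatorname{fit}(\mathcal C)/\varepsilon\to0$, $\beta/\varepsilon\to0$ and $\delta_*\to0$,*
$$\operatorname{rad}(\varepsilon)=(1+o(1))\,\delta .$$

The number of clusters and their sizes may vary freely along the sequence. The condition on $\beta$ says that moving one node uses a negligible part of the tolerance.

## 5 Related work

The framework and the measures of fit are those of [15]. The factor $K'$ and the balance condition in (1) come from passing to the Frobenius norm and applying Meilă's local comparison of distances [8].

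The closest bound free of $K$ is due to Sinop [13, Theorem 2.8]. He shows that a cluster-wise distance between partitions is equivalent to the squared sine of the largest angle between their indicator subspaces. Combined with the Davis–Kahan theorem, this already gives (4) up to constants for unit weights, and Proposition 4 is a variant of his comparison. For (4) we claim only the weighted form and the sharp constant. That route requires an eigengap and gives no converse for the observed graph.

Kumar and Kannan [4] and Awasthi and Sheffet [1] avoid eigengaps by assuming separated centers. The spectral norm form of the condition in [1] is $\|\mu_k-\mu_l\|\gtrsim\sqrt K\,\varepsilon\,(n_k^{-1/2}+n_l^{-1/2})$. These works also find the clustering, which we do not attempt. Section 6 gives graphs on which Theorem 6 applies while this condition and the eigengap conditions fail.

The idea of comparing the best costs with $K$ and $K-1$ clusters is due to Ostrovsky, Rabani, Schulman and Swamy [10], who derive stability for the K-means cost. Theorem 6 is a spectral norm counterpart. Transferring their result through the Frobenius norm loses a factor depending on the dimension.

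Meilă and Zhang [9] bound stability by optimizing over a convex relaxation of the set of good clusterings, and our certificate follows this idea. They treat K-means and the Normalized Cut, and leave open whether their method certifies every stable instance. The structure theorems of [11, 6] concern cut objectives, and the certificates of [3] assume independent edges.

Our rounding uses the theorem of Marcus, Spielman and Srivastava [7], together with the sorted buckets of Shmoys and Tardos [12]. Spectral rounding with a linear objective was studied by Lau and Zhou [5]. We know of no earlier two-sided guarantee for block-model fit.

## 6 Examples

**Many clusters and no eigengap.** Let $K\ge4$ be even. Take clusters of size $n_0$, grouped in pairs $\{k,k^*\}$. For $0<\Delta\le b\le1/2$, put $B_{kk}=b+\Delta$, $B_{kk^*}=b-\Delta$, and $B_{kl}=b$ otherwise. Let $A^*=ZBZ^T$, and let $\hat A$ be any graph with $\|\hat A-A^*\|\le\zeta$.

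For the SBM, $\operatorname{res}(\mathcal C)\le\zeta$, so we may take $\varepsilon=2\zeta$. The rank of $A^*$ is $K/2+1<K$. Hence $g\le\zeta<\varepsilon$, and the eigengap bounds say nothing.

Now let $\mathcal C'$ have $K-1$ clusters. By Proposition 4, some $k$ has $q_k\ge n_0/2$. Let $u=(\mathbf 1_{C_k}-\mathbf 1_{C_{k^*}})/\sqrt{2n_0}$. The vector $A^*u$ equals $\Delta\sqrt{2n_0}$ on $C_k$ and is non-positive elsewhere. By identity (6) below, $\|P'^\perp A^*u\|^2\ge2n_0\Delta^2q_k\ge n_0^2\Delta^2$. Therefore $\varepsilon_{K-1}\ge n_0\Delta-\zeta$.

If $n_0\Delta\ge17\zeta$, Theorem 6 gives, for every such $K$,
$$\operatorname{rad}(\varepsilon)\le\frac{96\,\zeta^2}{(n_0\Delta-\zeta)^2}.$$
The rows of $A^*$ are within distance $\Delta\sqrt{8n_0}$ of each other, so the separation condition of Section 5 would require $n_0\Delta\gtrsim\sqrt K\,\zeta$.

**The constant in (4) is sharp.** Take two clusterings with $|C_k\cap C'_k|=r+1$ and $|C_k\cap C'_j|=1$ for $j\ne k$. With their unit weight projections, let $\hat A=(P+P')/2$. All degrees are $1$, so $\hat L=\hat A$.

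The two ranges share the constant vector. Their other $K-1$ principal angles equal $\theta$, where $\cos\theta=r/(r+K)$. In each principal plane, with the first basis vector in the range of $P$,
$$\hat A=\frac12\begin{bmatrix}1+\cos^2\theta&\sin\theta\cos\theta\\ \sin\theta\cos\theta&\sin^2\theta\end{bmatrix},$$
with eigenvalues $(1\pm\cos\theta)/2$. Both fitted models are diagonal in this basis and reproduce this diagonal up to $O(\theta^2)$. They are exact on the complement of these planes.

As $r\to\infty$, we get $g\to1$ and $\varepsilon:=\operatorname{fit}(\mathcal C)=\operatorname{fit}(\mathcal C')\sim\theta/2$. Thus, for both models and every $K$,
$$\operatorname{dist}(\mathcal C,\mathcal C')=(1-1/K)(1-\cos\theta)\sim2(1-1/K)\,\varepsilon^2/g^2 .$$

## 7 Discussion

For the SBM, cluster-wise stability can be certified or refuted in polynomial time, up to absolute constants, for any clustering without singletons. The quantity that governs it is $\varepsilon_{K-1}$.

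Three limits remain. For the PFM, the ratio $\varepsilon^+/\varepsilon$ is large when $|\hat\lambda_{K+1}|$ greatly exceeds both $g$ and $\varepsilon$. When $\delta_*\ge1/2$, we prove instability but do not determine the misclassification radius. Finally, the competing clusterings are shown to exist but are not constructed. Recent algorithms for the Kadison–Singer problem [2] may allow a construction, with larger constants.

## 8 Supplementary Material: proofs

We use one deep external result.

**Theorem 9 (Marcus, Spielman and Srivastava [7, Theorem 1.4]).** *Let $s,b>0$. Let $\xi_1,\dots,\xi_N$ be independent, finitely supported random vectors with $\sum_j\mathbb E\,\xi_j\xi_j^T\preceq s^2I$ and $\mathbb E\|\xi_j\|^2\le b^2$ for all $j$. Then $\|\sum_j\xi_j\xi_j^T\|\le(s+b)^2$ with positive probability.*

In [7] the sum of expectations equals $I$. The form above follows by adding short deterministic vectors and rescaling.

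### Proof of Proposition 1

If $E$ is symmetric and $Q$ is an orthogonal projection with $Q^\perp EQ^\perp=0$, then
$$\|EQ\|\le\|E\|\le\tfrac2{\sqrt3}\|EQ\|.\tag{5}$$
To see the second inequality, write a unit vector as $y+z$ with $Qy=y$ and $Qz=0$, and put $\alpha=\|y\|^2$. Then
$$|(y+z)^TE(y+z)|=|(y+2z)^TEy|\le\sqrt{\alpha(4-3\alpha)}\,\|EQ\|,$$
and $\alpha(4-3\alpha)\le4/3$.

*SBM.* Apply (5) to $E=\hat A-P'\hat AP'$ and $Q=P'^\perp$. This gives $\operatorname{res}(\mathcal C')\le\operatorname{fit}(\mathcal C')\le\frac2{\sqrt3}\operatorname{res}(\mathcal C')$. Also,
$$g\|P'^\perp\hat Y\|\le\|P'^\perp\hat Y\hat\Lambda\|=\|P'^\perp\hat A\hat Y\|\le\operatorname{res}(\mathcal C').$$

*PFM.* Let $R=\hat LY'-Y'\hat\Lambda=(\hat L-L')Y'$. Applying (5) to $E=\hat L-L'$ and $Q=P'=Y'Y'^T$ gives
$$\|R\|\le\operatorname{fit}(\mathcal C')\le\tfrac2{\sqrt3}\|R\|.$$
Put $\Gamma=\hat Y^TY'$ and $T=\hat Y_{low}^TY'$. By construction $\Gamma=V'\Sigma'V'^T$, so $0\preceq\Gamma\preceq I$. Moreover $T^TT=I-\Gamma^2=\hat Y^TP'^\perp\hat Y$. Writing $s=\operatorname{res}(\mathcal C')$, we obtain
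$$\|T\|=\|P'^\perp\hat Y\|,\qquad s=\|T\hat\Lambda\|\ge|\hat\lambda_K|\,\|T\|.$$
The two blocks of $R$ are
$$\hat Y_{low}^TR=\hat\Lambda_{low}T-T\hat\Lambda,\qquad \hat Y^TR=(I-\Gamma)\hat\Lambda-\hat\Lambda(I-\Gamma).$$

If $\operatorname{fit}(\mathcal C')\le\varepsilon$, the first block gives $\varepsilon\ge s-|\hat\lambda_{K+1}|\|T\|\ge g\|T\|$. Together with $\|T\|\le1$, this proves part 1.

The first block has norm at most $2s$. Since $(I-\Gamma)^2\preceq I-\Gamma^2$, we have $\|(I-\Gamma)\hat\Lambda\|\le s$, so the second block also has norm at most $2s$. Hence $\|R\|\le\sqrt8\,s$, which proves part 2. □

### Proof of Proposition 3

Since $\sum_lq_{kl}=v_k$, every $z\in\mathbb R^K$ satisfies
$$\|P'^\perp W^{1/2}Zz\|^2=\sum_kv_kz_k^2-\sum_j\frac{(\sum_km_{kj}z_k)^2}{m_j}=\sum_{k<l}q_{kl}(z_k-z_l)^2.\tag{6}$$
Taking $z_k=\mu_k^Tu$ and maximizing over unit vectors $u$ gives
$$\sigma(\mathcal C')^2=\Big\|\sum_{k<l}q_{kl}(\mu_k-\mu_l)(\mu_k-\mu_l)^T\Big\|.\tag{7}$$

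Fix a strict total order $\prec$ on the nodes along which the weights are non-decreasing. For $i\in C'_j$ and $l\ne c(i)$, set
$$x_{il}=\frac{\operatorname{vol}\{i'\in C_l\cap C'_j:\ i\prec i'\}}{m_j}.$$
Clearly $\sum_lx_{il}\le1$.

For $k\ne l$, each pair $i\in C_k\cap C'_j$, $i'\in C_l\cap C'_j$ contributes $w_iw_{i'}/m_j$ to $|x|$ exactly once. So the moves between $k$ and $l$, in both directions together, contribute $q_{kl}$. Thus $|x|_k=q_k$ and $\sum_kq_k=2|x|$. The matrix in (2) is then the matrix in (7), so the matrix constraint holds.

Finally, suppose $x_{il}>0$. Some $i'\in C_l$ with $w_{i'}\ge w_i$ lies in the same cluster of $\mathcal C'$ as $i$. The vector $f=e_i/\sqrt{w_i}-e_{i'}/\sqrt{w_{i'}}$ satisfies $P'f=0$ and $(P\hat H)^Tf=\mu_{c(i)}-\mu_l$. Therefore
$$\|a_{il}\|^2\le w_i\,\sigma(\mathcal C')^2\|f\|^2\le\eta^2(1+w_i/w_{i'})\le2\eta^2.\qquad\square$$

### Proof of Proposition 4

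For each $k$,
$$\sum_j\frac{m_{kj}}{v_k}\cdot\frac{m_{kj}}{m_j}=1-\frac{q_k}{v_k}\ge1-t.$$
The left side is a weighted average, so some $j$ has $m_{kj}/m_j\ge1-t>1/2$. Two different $k$ cannot share such a $j$. Hence $\mathcal C'$ has $K$ clusters, and we can label them so that $m_{kk}/m_k\ge1-t$.

For $j\ne k$ we have $m_j-m_{kj}\ge m_{jj}\ge(1-t)m_j$. It follows that
$$q_k=\sum_j\frac{m_{kj}(m_j-m_{kj})}{m_j}\ge(1-t)\Big[(m_k-m_{kk})+\sum_{j\ne k}m_{kj}\Big]=(1-t)\operatorname{vol}(C_k\triangle C'_k).\qquad\square$$

### Proof of Proposition 5

Suppose $\mathcal C'$ results from executing a set $S$ of moves on distinct nodes and discarding any empty clusters. Let $H'$ have rows $\sqrt{w_i}\,\mu_{c'(i)}^T$. Then $P'^\perp H'=0$. The matrix $P\hat H-H'$ has row $a_{il}^T$ for each $(i,l)\in S$, and its other rows vanish. Hence
$$\sigma(\mathcal C')^2\le\Big\|\sum_{(i,l)\in S}a_{il}a_{il}^T\Big\|.\tag{8}$$
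The right side cannot increase when moves are deleted. We may assume $x\ne0$.

*Step 1: selecting moves.* List the moves in the support of $x$ by non-increasing node weight, keeping the moves of each node together. Lay them out as consecutive half-open intervals of lengths $x_{il}$, filling $[0,\tau)$. Let $h(u)$ be the weight of the node covering $u$, with $h(u)=0$ for $u\ge\tau$. Then $h$ is non-increasing and $\int_0^\infty h=|x|$.

For $j=1,\dots,\lceil\tau\rceil$, draw $u_j$ uniformly and independently from $[j-1,j)$. Let $\xi_j$ be the vector $a_{il}$ of the move covering $u_j$, or $0$ if there is none. By (2), $\sum_j\mathbb E\,\xi_j\xi_j^T\preceq\eta^2I$ and $\|\xi_j\|\le\sqrt2\eta$. By Theorem 9, we can fix an outcome with
$$\Big\|\sum_j\xi_j\xi_j^T\Big\|\le(1+\sqrt2)^2\eta^2 .$$

*Step 2: counting volume.* Since $h(u_j)\ge\int_j^{j+1}h$, the selected moves have total weight at least $|x|-h(0)$, counted with multiplicity. Each node covers an interval of length at most $1$, so it is selected at most twice. Keeping one move per selected node leaves volume at least $(|x|-h(0))/2$.

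If $h(0)\le|x|/3$, this volume is at least $|x|/3$. Otherwise, use only the first move of the list, which has weight $h(0)$ and $\|a_{il}\|^2\le2\eta^2$. In both cases we have moves on distinct nodes, of volume at least $|x|/3$, for which the right side of (8) is at most $(1+\sqrt2)^2\eta^2$.

*Step 3: keeping half of each cluster.* Place the selected nodes of $C_k$ in singleton groups. By Assumption 1, each has volume at most $v_k/2$. Merge two groups whenever their union has volume at most $v_k/2$, until this is impossible. Any two remaining groups have total volume above $v_k/2$, so at most three remain. Execute only the moves of the heaviest group.

Doing this for every $k$ moves volume at least $|x|/9$ and leaves at least half of each cluster in place. In particular no cluster is emptied. The bound on $\sigma(\mathcal C')$ follows from (8). □

### Proof of Theorem 6

Here $w_i=1$, $\operatorname{res}(\mathcal C)\le\varepsilon$ and $\eta\le2\varepsilon$.

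*Dissolving a cluster.* Suppose $\delta_k>0$, and take a feasible $x$ with $|x|_k=\delta_kn_k$. Let $y_l$ be the sum of $x$ over the moves between $k$ and $l$, in either direction. Then
$$\sum_{l\ne k}y_l=\delta_kn_k,\qquad \sum_{l\ne k}y_l(\mu_k-\mu_l)(\mu_k-\mu_l)^T\preceq\eta^2I,$$
and $\|\mu_k-\mu_l\|\le\sqrt2\eta$ whenever $y_l>0$.

Send each node of $C_k$ independently to cluster $l$ with probability $y_l/(\delta_kn_k)$. Theorem 9 applies with $s=\eta/\sqrt{\delta_k}$ and $b=\sqrt2\eta$. By (8) and (3), some resulting clustering $\mathcal C''$, which has $K-1$ clusters, satisfies
$$\operatorname{res}(\mathcal C'')\le\big(1+2\sqrt2+2\delta_k^{-1/2}\big)\varepsilon.\tag{9}$$

*Part 1.* Let $\rho=\varepsilon_{K-1}/\varepsilon\ge8$. Since $\varepsilon_{K-1}\le\frac2{\sqrt3}\operatorname{res}(\mathcal C'')$, inequality (9) gives
$$2\delta_k^{-1/2}\ge\Big(\frac{\sqrt3}2-\frac{1+2\sqrt2}8\Big)\rho\ge0.387\,\rho .$$
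So $\delta_*\le27/\rho^2\le27/64$. Theorem 2 yields $\operatorname{rad}_\infty(\varepsilon)\le\frac{64}{37}\cdot\frac{27}{\rho^2}\le47/\rho^2$, and $\operatorname{rad}(\varepsilon)$ is at most half of this. If instead $\rho<8$, the last claim of part 1 holds because $\operatorname{rad}(\varepsilon)\le1$.

*Splitting a cluster.* Let $\mathcal C''$ be any clustering with $K-1$ clusters. Say $n_1=n_{\max}$, and put $r=\lceil n_1/2\rceil$. At most one cluster of $\mathcal C''$ contains more than $r$ nodes of $C_1$. If there is one, split off $r$ of these nodes as a new cluster. Otherwise, split any cluster with at least two nodes.

The result $\mathcal C'$ has $K$ clusters, none containing more than $r$ nodes of $C_1$. It refines $\mathcal C''$, so $\operatorname{res}(\mathcal C')\le\operatorname{res}(\mathcal C'')$. Hence
$$\operatorname{dist}(\mathcal C,\mathcal C')\ge\lfloor n_{\max}/2\rfloor/n,\qquad \operatorname{fit}(\mathcal C')\le\tfrac2{\sqrt3}\operatorname{res}(\mathcal C'').$$

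*Parts 2 and 3.* For part 2, take $\mathcal C''$ attaining $\varepsilon_{K-1}$ and use $\operatorname{res}(\mathcal C'')\le\operatorname{fit}(\mathcal C'')$. For part 3, take $\mathcal C''$ from (9) with $\delta_k\ge1/2$. Both $\mathcal C''$ and $\mathcal C'$ then have error at most $\frac2{\sqrt3}(1+4\sqrt2)\varepsilon<8\varepsilon$. □

### Proof of Proposition 7

Let $f_k=W^{1/2}(\mathbf 1_{C_k}-p_k\mathbf 1)$. Then $Pf_k=f_k$ and $\|f_k\|^2=v_k(1-p_k)$.

*Part 1.* In both models $\bar\varepsilon\le\varepsilon|\hat\lambda_K|/g$, and the $K$-th singular value of $\hat H$ is $|\hat\lambda_K|$. Since $\hat H^TP\hat H\succeq\hat H^T\hat H-\bar\varepsilon^2I$, the $K$-th singular value $s$ of $P\hat H$ satisfies $s^2\ge\hat\lambda_K^2(1-\varepsilon^2/g^2)>0$.

So $P\hat H$ has the same range as $P$, and $f_k=P\hat Hu$ for some $u$ with $\|u\|\le\|f_k\|/s$. Reading off rows gives $(\mu_k-\mu_l)^Tu=1$ for all $l\ne k$. Evaluating the matrix constraint in (2) at $u$ gives, for every feasible $x$,
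$$|x|_k\le\eta^2\|u\|^2\le\frac{4\varepsilon^2\,v_k(1-p_k)}{g^2-\varepsilon^2}.$$

*Part 2.* Let $\mathcal C'$ be a $K$-clustering with $\operatorname{fit}(\mathcal C')\le\varepsilon$. Since $P$ and $\hat Y\hat Y^T$ are orthogonal projections of equal rank, $\|P-\hat Y\hat Y^T\|=\|P^\perp\hat Y\|$ [14]. The same holds for $P'$. By Proposition 1, $\|P'^\perp P\|\le\|P-P'\|\le2\varepsilon/g$. Then (6) gives
$$q_k=\|P'^\perp f_k\|^2\le4v_k(1-p_k)\,\varepsilon^2/g^2\le tv_k .$$
Apply Proposition 4 and sum over $k$.

*Part 3.* Since $1-p_{\min}\le(K-1)p_{\max}$, the hypothesis of (1) gives $t\le p_{\min}\le1/K$. If $t<1/2$, then (4) and $\sum_kp_k^2\ge1/K$ give $\operatorname{rad}(\varepsilon)\le2\varepsilon^2/g^2$. If $t=1/2$, then $K=2$, $p_{\min}=1/2$ and $2\varepsilon^2/g^2=1/2$, which bounds the distance between any two 2-clusterings. Finally, $4K'p_{\max}\ge4(K-1)/K\ge2$. □

### Proof of Theorem 8

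The upper bound is part 1 of Theorem 2. For the lower bound, fix $\gamma\in(0,1)$. We have $\eta=(1+o(1))\varepsilon$. Far enough along the sequence, $\gamma\eta+\beta\le\eta$ and $\delta_*<1/2$. In particular, the last constraint in (2) excludes no move.

First we show $n\delta\to\infty$. Set $x_{i2}=\min\{1,\eta^2/(n_1\beta^2)\}$ for $i\in C_1$, with value $1$ if $\beta=0$, and set all other entries to zero. This point is feasible. Since $\delta_1<1$, the minimum is not $1$. Hence $\beta>0$ and $n\delta\ge\eta^2/\beta^2\to\infty$.

Now take a feasible $x$ with $|x|=n\delta$. Draw $N=\lfloor\gamma^2n\delta\rfloor$ moves independently, with probabilities $x_{il}/(n\delta)$. By Theorem 9, for some outcome the sum of the drawn matrices $a_{il}a_{il}^T$ has norm at most $(\gamma\eta+\beta)^2\le\eta^2$.

Let $N_{kl}$ count the drawn moves from cluster $k$ to cluster $l$, and put $N_k=\sum_lN_{kl}$. The point given by $x'_{il}=N_{kl}/\max\{n_k,N_k\}$ for $i\in C_k$ is feasible. Therefore $\min\{n_k,N_k\}\le\delta_kn_k<n_k/2$, which forces $N_k<n_k/2$.

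For the SBM, $a_{il}$ depends only on $c(i)$ and $l$. So the drawn moves can be executed on distinct nodes, leaving more than half of every cluster in place. By (8), the resulting $K$-clustering satisfies
$$\operatorname{dist}(\mathcal C,\mathcal C')=N/n=(\gamma^2-o(1))\,\delta,\qquad \sigma(\mathcal C')\le\gamma\eta+\beta\le\eta .$$

It remains to bound its error. By (3), $\operatorname{res}(\mathcal C')\le(\gamma+o(1))\varepsilon$. By Proposition 3, $q_k\le\delta_*n_k$. So the right side of (6) is at most $2\sum_kq_kz_k^2\le2\delta_*\|Zz\|^2$, and $\|P'^\perp P\|^2\le2\delta_*$.

The off-diagonal part of $\hat A-P'\hat AP'$ with respect to $P'$ has norm $\|P'^\perp\hat AP'\|\le\operatorname{res}(\mathcal C')$. Hence
$$\operatorname{fit}(\mathcal C')\le\operatorname{res}(\mathcal C')+\|P'^\perp\hat A(P+P^\perp)P'^\perp\|\le\big(1+\sqrt{2\delta_*}\big)\operatorname{res}(\mathcal C')+\operatorname{res}(\mathcal C)\le(\gamma+o(1))\,\varepsilon .$$
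Eventually $\operatorname{fit}(\mathcal C')\le\varepsilon$, so $\liminf\operatorname{rad}(\varepsilon)/\delta\ge\gamma^2$. Letting $\gamma\uparrow1$ completes the proof. □
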